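\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{propA}{Proposition A}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ANN}{A^{NN}_N}
\newcommand{\ASK}{A^{SK}_N}

\title{How much does a spin glass know about a neural network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barra, Genovese, Guerra and Tantari bounded the pressure of the Hopfield model with Gaussian patterns from below by a Sherrington-Kirkpatrick (SK) pressure plus an explicit replica symmetric term. Their argument applies to any prior on configurations of unit norm. We prove the converse, at every load $\alpha>0$ and every positive temperature, for all such priors whose support has Gaussian width $O(\sqrt N)$: the optimized bound becomes an upper bound when the replica symmetric term is replaced by an explicit term with one step of symmetry breaking.

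Spherical neurons attain the lower bound. On the other hand, given the load, every limiting SK pressure is reproduced at all temperatures by a prior on $O(N)$ binary neurons that attains the upper bound. Thus the SK pressure does not determine the pressure of the network. If the SK model stops being annealed at temperature $1$, the network does so between the temperatures $1+1/\gamma$ and $1+\sqrt\alpha$, where $\gamma>0$ solves $\gamma-\ln(1+\gamma)=1/(2\alpha)$, and both ends occur.
\end{abstract}

\section*{Introduction}

A Hopfield network storing $p\simeq\alpha N$ patterns behaves in many respects like a spin glass \cite{AGS}, and its free energy reduces to that of the Sherrington-Kirkpatrick model as $\alpha\to\infty$ \cite{Zhao}. At finite load, and for Gaussian patterns, Barra, Genovese, Guerra and Tantari \cite{BGGT} turned this resemblance into an inequality. By completing a square in an interpolation, they showed that the pressure of the network is at least that of an SK model plus a term coming from a Gaussian spin glass. They deduced that the annealed approximation holds for $\beta\le1/(1+\sqrt\alpha)$, and they found that the inequality becomes an identity between the replica symmetric approximations.

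The neurons enter this argument only through the pressure of the SK model built on them. They may be binary, spherical or many-state, independent or constrained. This suggests two questions. Can the inequality be improved, perhaps to an exact formula for the network in terms of its spin glass? If not, how large can the error be?

Much is now known for specific neurons. For independent Ising neurons, Camilli, Contucci and Mingione \cite{CCM} give a variational formula and conclude that the line of \cite{BGGT} is the exact boundary of the annealed region. See also \cite{ABCHIM} for binary patterns and \cite{BD} for the existence of the limit. These works follow the solution of non-convex multi-species models with Ising or spherical spins \cite{CIM,CM}, which also shows that the one-species lower bound of \cite{BS} is exact for balanced models with those spins. In statistics, annealed regions correspond to detection thresholds for spiked matrices. For priors with independent coordinates these can be read from a variational formula \cite{Miolane}. Perry, Wein, Bandeira and Moitra \cite{PWBM} transfer second moment bounds from the Wigner to the Wishart model for general priors, which is the direction of \cite{BGGT}. Bresler and Harbuzova \cite{BH} give computational reductions between the two models for sparse spikes. We know of no earlier sharp converse to the inequality of \cite{BGGT}.

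We answer both questions for all priors on the unit sphere whose support has Gaussian width $O(\sqrt N)$. This includes every prior in dimension $O(N)$. Write $\ANN(\beta)$ and $\ASK(b)$ for the pressures of the network and of the SK model with the same prior. The inequality of \cite{BGGT} can be put in the form
$$
\ANN(\beta)\ge\sup_{b\ge0}\inf_{0\le q\le1}\Big[\ASK(b)-\frac{b^2}4(1-q^2)+\alpha h_{RS}(q)\Big]-o(1),
$$
where $h_{RS}$ is the replica symmetric contribution of one pattern. Theorem \ref{upper} states that, for all $\alpha,\beta>0$,
$$
\ANN(\beta)\le\sup_{b\ge0}\inf_{\substack{0\le m\le1\\ \beta m<1}}\Big[\ASK(b)-\frac{b^2}4m-\frac{\alpha}{2m}\ln(1-\beta m)\Big]+o(1).
$$
Theorem \ref{twin} shows that the second bound is the best possible one for \emph{every} limiting SK pressure, including the one given by the Parisi formula. The first bound is attained by spherical neurons. We obtain in this way the sharp range of the critical line given the SK critical point, and the sharp range of the ground state energy given the SK ground state energy. For independent Ising neurons the exact formula is of course more precise than either bound.

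The proof borrows three tools. We examine the interpolation only where it touches a test function, an idea taken from Mourrat \cite{Mourrat}. At that point Panchenko's ultrametricity theorem \cite{ultra} gives the contribution of one pattern in terms of the overlap distribution. A classical inequality of Favard \cite{Favard} then identifies the worst distribution. The extremal priors are superpositions of random energy models \cite{Derrida}.

In Section One we define the models and recall the lower bound. In Section Two we prove the upper bound and its consequences. In Section Three we construct the networks that attain the bounds. Section Four collects our conclusions, and an appendix derives the Ghirlanda-Guerra identities in the form we need.

\section{The models and the known bound}

\subsection{Networks with arbitrary neurons}

Fix $\alpha,\beta>0$ and let $p/N\to\alpha$. For each $N$, a \emph{prior} is a probability measure $\rho_N$ on the unit sphere of some $\R^n$, $n=n_N$. We call its support $S_N$. Ising neurons correspond to $n=N$ and to the uniform measure on the points $x=\sigma/\sqrt N$, $\sigma\in\{\pm1\}^N$.

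Let $\xi$ be a $p\times n$ matrix and $J$ an $n\times n$ matrix, with independent standard Gaussian entries. The rows $\xi^\mu$ of $\xi$ are the patterns. We put $H(x)=\sqrt{N/2}\;x\cdot Jx$ and
\begin{equation}
\ANN(\beta)=\frac1N\E\ln\int e^{\frac\beta2|\xi x|^2}d\rho_N(x),\qquad
\ASK(b)=\frac1N\E\ln\int e^{bH(x)}d\rho_N(x).
\end{equation}
For Ising neurons the first integral is $2^{-N}$ times the partition function $\tilde Z_{N,p}$ of \cite{BGGT}. The annealed values of the two pressures are $-\frac\alpha2\ln(1-\beta)$, for $\beta<1$, and $b^2/4$.

We denote a Gibbs state by $\omega$, and the average over its replicas and over the disorder by $\langle\cdot\rangle$. The overlap of two replicas is $q_{ij}=x^i\cdot x^j$.

Our only assumption on the priors is that, for a constant $D$ and a standard Gaussian vector $g$,
\begin{equation}\label{W}
\E\max_{x\in S_N}g\cdot x\le D\sqrt N. \tag{W}
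\end{equation}
It holds if $n=O(N)$, and also if $\ln|S_N|=O(N)$. Since $\E(H(x)-H(x'))^2\le N|x-x'|^2$, the Sudakov-Fernique inequality gives $\E\max_{S_N}H\le DN$. Gordon's inequality \cite{Gordon} gives $\E\max_{S_N}|\xi x|\le\sqrt p+D\sqrt N$. Together with Gaussian concentration, these yield
\begin{equation}\label{apriori}
\ASK(b)\le Db,\qquad \E\max_{S_N}|\xi x|^4\le CN^2.
\end{equation}
The function $\ASK$ is convex and vanishes at $0$, and its derivative is $\frac b2(1-\langle q_{12}^2\rangle)$. Hence both $\ASK(b)$ and $b^2/4-\ASK(b)$ are nondecreasing for $b\ge0$.

We shall use the rate function $I(r)=\frac12(r-1-\ln r)$ and the functions
\begin{equation}
h_{RS}(q)=-\frac12\ln\big(1-\beta(1-q)\big)+\frac{\beta q}{2(1-\beta(1-q))},\qquad
h(m)=-\frac{\ln(1-\beta m)}{2m}.
\end{equation}
Here $h(0)=\beta/2$, and each function is $+\infty$ where the argument of its logarithm is not positive. Finally we set
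\begin{equation}
C_-(b)=\min_{0\le q\le1}\Big[\alpha h_{RS}(q)-\frac{b^2}4(1-q^2)\Big],\qquad
C_+(b)=\min_{0\le m\le1}\Big[\alpha h(m)-\frac{b^2}4m\Big].
\end{equation}
Both are continuous and at most $C-cb^2$ for some $c>0$. By (\ref{apriori}), the suprema of $\ASK+C_\pm$ over $b\ge0$ are attained in a compact interval independent of $N$.

\subsection{The replica symmetric lower bound}\label{sec:lower}

We check that the argument of \cite{BGGT} applies to any prior. Let $\nu$ be the uniform measure on the unit sphere of $\R^p$. The spherical SK model has limiting pressure \cite{GM}
$$
A_{sph}(c)=c^2/4\quad(c\le1),\qquad A_{sph}(c)=c-\tfrac34-\tfrac12\ln c\quad(c\ge1).
$$
Write $e^{\beta|\xi x|^2/2}=\E_ze^{\sqrt\beta z\cdot\xi x}$ with $z$ standard Gaussian. The average over the direction of $z$ increases with $|z|$. So, for $R\ge1$, Cram\'er's theorem gives
$$
e^{\frac\beta2|\xi x|^2}\ge e^{-pI(R)-o(N)}\int e^{\sqrt{\beta pR}\;y\cdot\xi x}d\nu(y).
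$$
Fix $b\ge\sqrt\alpha\beta$. Interpolate from $bH(x)+c\sqrt{p/2}\,y\cdot J'y$ to the last exponent, where $J'$ is an independent Gaussian matrix and $c=\beta R\sqrt{p/N}/b$. The derivative of the interpolating pressure is
$$
\tfrac14\big\langle(bq_{12}-c\sqrt{p/N}\,y^1\cdot y^2)^2\big\rangle-\tfrac14(b-c\sqrt{p/N})^2 .
$$
Drop the first square and put $\beta_2=\sqrt\alpha\beta/b\le1$. We obtain
\begin{equation}\label{low}
\ANN(\beta)\ge\ASK(b)-\frac{b^2}4+\alpha\Big[\frac{\beta R}2-I(R)-\frac{\beta_2^2R^2}4+A_{sph}(\beta_2R)\Big]-o(1).
\end{equation}

If $\beta_2\le1-\beta$, take $q=0$ and $R=1/(1-\beta)$. Otherwise define $q\in(0,1]$ by $\beta_2=1-\beta(1-q)$ and take $R=(\beta_2+\beta q)/\beta_2^2$. In both cases the terms added to $\ASK(b)$ in (\ref{low}) sum to $\alpha h_{RS}(q)-b^2(1-q^2)/4$. This equals $C_-(b)$, because its derivative in $q$ is $\frac q2[b^2-\alpha\beta^2(1-\beta(1-q))^{-2}]$.

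Values $b<\sqrt\alpha\beta$ add nothing, since there $C_-(b)\le\alpha\beta/2=C_-(\sqrt\alpha\beta)$. Equicontinuity allows us to optimize over $b$, and we arrive at

\begin{proposition}[after \cite{BGGT}]\label{lower}
Under (\ref{W}), $\ \ANN(\beta)\ge\sup_{b\ge0}[\ASK(b)+C_-(b)]-o(1)$.
\end{proposition}

In the notation of \cite{BGGT}, $b$ is $\beta_1$ and $C_-(b)$ corresponds to $\alpha A_{Gauss}(\beta_2,\beta)-\beta_1^2/4$.

\section{The converse bound}

Our plan is to exchange the patterns, one at a time, for SK interaction. The gain from the SK interaction is proportional to $m=1-\langle q_{12}^2\rangle$. We therefore ask first how much a pattern can contribute when $m$ is given. Throughout, $L>0$ is a cutoff and
$$
U(y)=\min(\beta y^2/2,L).
$$

\subsection{The contribution of one pattern}

For a random probability measure $\omega$ on a unit sphere, consider the quantities
\begin{equation}\label{GG}
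\Big|s\langle fq_{1,s+1}^j\rangle-\langle f\rangle\langle q_{12}^j\rangle-\sum_{i=2}^s\langle fq_{1i}^j\rangle\Big|,
\end{equation}
where $j\ge1$, $s\ge2$, and $f$ is a monomial in the overlaps of the first $s$ replicas. Enumerate them as $d_1,d_2,\dots$ and let $\mathcal D(\omega)=\sum_l2^{-l}\min(1,d_l)$. The Ghirlanda-Guerra identities state that $\mathcal D=0$.

Suppose that $\mathcal D(\omega_N)\to0$. Along a subsequence the overlap array converges in law. Let $\zeta$ be the limiting law of $q_{12}$. We use the following results on exchangeable, positive semidefinite arrays that satisfy the Ghirlanda-Guerra identities (\cite{ultra} and \cite[Section 1.5 and Chapter 2]{book}).
\begin{itemize}
\item[(a)] The measure $\zeta$ is carried by $[0,1]$.
\item[(b)] Each probability measure $\zeta$ on $[0,1]$ corresponds to exactly one law of the off-diagonal array, and this law is weakly continuous in $\zeta$.
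\item[(c)] If $\zeta$ has finite support, the array is that of a Ruelle probability cascade.
\end{itemize}

Let $g$ be a standard Gaussian vector independent of $\omega_N$. The variable $\omega_N(e^{U(g\cdot x)})$ lies in $[1,e^L]$. Its $s$-th moment is $\langle\E_Y\prod_{i\le s}e^{U(Y_i)}\rangle$, where $Y$ is a centered Gaussian vector with unit variances and covariances $q_{ij}$. Approximating the logarithm by polynomials, we see that $\E\ln\omega_N(e^{U(g\cdot x)})$ is a weakly continuous function of the law of the array. By (b) it converges to a number $\mathcal P(\zeta)$, which is continuous in $\zeta$.

If $\zeta$ has finite support, (c) and the recursion for cascades \cite[Theorem 2.9]{book} give $\mathcal P(\zeta)=\Phi(0,0)$. Here $\Phi(1,y)=U(y)$ and, whenever $\zeta([0,\cdot\,])$ equals a constant $z$ on $[q,q')$,
$$
\Phi(q,y)=\frac1z\ln\E\exp\big(z\,\Phi(q',y+\sqrt{q'-q}\,g_0)\big).
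$$
The variable $g_0$ is standard Gaussian, and for $z=0$ the right side is the plain expectation of $\Phi$. Define
$$
\chi(q)=\int_q^1\zeta([0,v])\,dv,\qquad m=\int(1-q^2)\,d\zeta(q),\qquad \phi(v)=\frac{\beta}{2(1-\beta v)}.
$$
Then $\int_0^1\chi=m/2$ and $\chi\le\chi(0)=\int(1-q)d\zeta\le m$.

Assume $\beta m<1$. The recursion is monotone in its final condition. For the larger final condition $\beta y^2/2$, Gaussian integration on each interval gives the solution $\phi(\chi(q))y^2+\int_q^1\phi(\chi(v))dv$. Consequently
\begin{equation}\label{Pchi}
\mathcal P(\zeta)\le\int_0^1\phi(\chi(q))\,dq .
\end{equation}

We now compare $\chi$ with the linear function $\ell(q)=m(1-q)$, which has the same integral. This step is Favard's inequality \cite{Favard}, and we include its proof. The ratio $\chi(q)/(1-q)$ is the average over $[q,1]$ of a nondecreasing function, so it is nondecreasing. Hence there is $q_0$ with $\chi\le\ell$ on $[0,q_0]$ and $\chi\ge\ell$ on $[q_0,1]$. Since $\phi$ is convex and $\chi$ is nonincreasing,
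$$
\phi(\ell)-\phi(\chi)\ge\phi'(\chi)(\ell-\chi)\ge\phi'(\chi(q_0))(\ell-\chi)\quad\text{on }[0,1].
$$
The last function has integral zero, and therefore
$$
\mathcal P(\zeta)\le\int_0^1\phi(mv)\,dv=h(m).
$$
By continuity this holds for every $\zeta$ with $\beta m<1$. The integral also shows that $h$ is positive, increasing and strictly convex where it is finite. We have proved

\begin{lemma}\label{one}
Let $m_*\in[0,1]$ with $\beta m_*<1$. If $\mathcal D(\omega_N)\to0$ and $\limsup_N(1-\langle q_{12}^2\rangle)\le m_*$, then
$$
\limsup_{N\to\infty}\E\ln\omega_N\big(e^{U(g\cdot x)}\big)\le h(m_*).
$$
\end{lemma}

\begin{remark}
The right side of (\ref{Pchi}) is $h_{RS}(q)$ for $\zeta=\delta_q$, and it is $h(m)$ for $\zeta=m\delta_0+(1-m)\delta_1$. So $C_-$ comes from the replica symmetric overlap distribution and $C_+$ from that of the random energy model.
\end{remark}

\subsection{The interpolation scheme}

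Let $g_1,\dots,g_N$ be independent centered Gaussian fields with covariances $\E g_j(x)g_j(x')=(x\cdot x')^j$. For $0\le k\le p$, $t\ge0$ and $u\in[0,3]^N$, define
\begin{equation}\label{F}
F(k,t,u)=\frac1N\E\ln\int\exp\Big(\sum_{\mu\le k}U(\xi^\mu\cdot x)+\sqrt t\,H(x)+N^{2/5}\sum_{j\le N}2^{-j}u_jg_j(x)\Big)d\rho_N(x).
\end{equation}
We write $\omega_{k,t,u}$ for the corresponding Gibbs state, $\E_u$ for the uniform average over $u\in[1,2]^N$, and $\bar F(k,t)=\E_uF(k,t,u)$. For such $u$, Jensen's inequality gives
\begin{equation}\label{pert}
0\le F(k,t,u)-F(k,t,0)\le N^{-1/5}.
\end{equation}
Moreover $F$ is nonnegative and convex in $\sqrt t$, and $\partial_tF=\frac14(1-\langle q_{12}^2\rangle)$.

\medskip\noindent\emph{The cutoff.}
The Gibbs state of the original network is unchanged when $\xi$ is replaced by $O\xi$, with $O$ orthogonal. For Haar distributed $O$ and $v\in\R^p$, the mean of $\sum_\mu(Ov)_\mu^4$ is $3|v|^4/(p+2)$. We apply Jensen's inequality in this Gibbs state, then $(w-L)_+\le w^2/(4L)$, and then (\ref{apriori}):
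\begin{equation}\label{cut}
\ANN(\beta)-F(p,0,0)\le\frac{\beta^2}{16LN}\Big\langle\sum_\mu(\xi^\mu\cdot x)^4\Big\rangle
=\frac{3\beta^2\langle|\xi x|^4\rangle}{16LN(p+2)}\le\frac CL .
\end{equation}

\medskip\noindent\emph{The test function.}
For $a>0$ let
$$
\Gamma(a,t)=\min_{0\le m\le1}\big[ah(m)-tm/4\big],
$$
so that $C_+(b)=\Gamma(\alpha,b^2)$. By strict convexity the minimizer $m_*(a,t)$ is unique and continuous, and $\beta m_*<1$. Thus $\Gamma$ is continuously differentiable, with $\partial_a\Gamma=h(m_*)$ and $\partial_t\Gamma=-m_*/4$. Also $\Gamma\ge-t/4$.

Fix $\eta\in(0,1)$ and take $N$ so large that $p/N\le\alpha+\eta$. We maximize
$$
\Psi(k,t)=\bar F(k,t)+\Gamma\Big(\alpha+2\eta-\frac kN,\,t\Big)-\eta\frac kN
$$
over $k\in\{0,\dots,p\}$ and $t\ge\eta$. We have $\bar F\le Lp/N+D\sqrt t+1$, $\Gamma\le C-ct$ and $\Psi(0,\eta)\ge-\eta/4$. So a maximizer $(k_N,t_N)$ exists, and the sequence $t_N$ is bounded.

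\medskip\noindent\emph{The maximum is at $k=0$.}
Suppose that $k_N\ge1$ for infinitely many $N$. Put $a_N=\alpha+2\eta-k_N/N$ and pass to a subsequence along which $(a_N,t_N)\to(a,t)$. Then $a,t\ge\eta$. Let $m_*=m_*(a,t)$. We draw one consequence of maximality in each variable.

The contribution of the last pattern is
$$
\Delta_N(u)=N\big[F(k_N,t_N,u)-F(k_N-1,t_N,u)\big]=\E\ln\omega_{k_N-1,t_N,u}\big(e^{U(g\cdot x)}\big)\in[0,L].
$$
The inequality $\Psi(k_N,t_N)\ge\Psi(k_N-1,t_N)$ gives
\begin{equation}\label{ink}
\E_u\Delta_N(u)\ge\eta+N\big[\Gamma(a_N+1/N,t_N)-\Gamma(a_N,t_N)\big]\longrightarrow\eta+h(m_*).
\end{equation}

Next, let $m_N(u)=1-\langle q_{12}^2\rangle$ in the state $\omega_{k_N-1,t_N,u}$, and fix $\delta>0$. By (\ref{pert}), the functions $F(k_N-1,\cdot,u)$ and $\bar F(k_N,\cdot)$ differ by at most $N^{-1/5}+L/N$. Convexity in $\sqrt t$ and the inequality $\Psi(k_N,t_N+\delta)\le\Psi(k_N,t_N)$ then give, uniformly in $u\in[1,2]^N$,
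\begin{align*}
\frac{m_N(u)}2\sqrt{t_N}\big(\sqrt{t_N+\delta}-\sqrt{t_N}\big)
&\le F(k_N-1,t_N+\delta,u)-F(k_N-1,t_N,u)\\
&\le\Gamma(a_N,t_N)-\Gamma(a_N,t_N+\delta)+o(1).
\end{align*}
Let $N\to\infty$, divide by $\delta$, and let $\delta\to0$. The result is
\begin{equation}\label{int}
\limsup_N\ \sup_{u\in[1,2]^N}m_N(u)\le m_* .
\end{equation}

By Proposition A in the appendix, $\E_u\mathcal D(\omega_{k_N-1,t_N,u})\to0$. So $\mathcal D$ tends to zero uniformly on a set of values of $u$ whose measure tends to one. As $\Delta_N$ is bounded, this set contains a point $u_N$ with $\Delta_N(u_N)\ge\E_u\Delta_N-o(1)$. Lemma \ref{one} and (\ref{int}) give $\limsup\Delta_N(u_N)\le h(m_*)$, which contradicts (\ref{ink}).

\medskip\noindent\emph{Conclusion.}
For large $N$ we thus have $\Psi(p,\eta)\le\sup_{t\ge\eta}\Psi(0,t)$. Combining this with $F(p,0,0)\le\bar F(p,\eta)$, (\ref{pert}) and (\ref{cut}), we get
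$$
\ANN(\beta)\le\sup_{b\ge0}\big[\ASK(b)+\Gamma(\alpha+2\eta,b^2)\big]+\eta\Big(\alpha+\frac54\Big)+\frac CL+N^{-1/5}.
$$
The supremum is attained in a compact interval independent of $N$ and $\eta$. On that interval $\Gamma(\alpha+2\eta,b^2)\to C_+(b)$ uniformly as $\eta\to0$. Since $\eta$ and $L$ are arbitrary, our main inequality follows.

\begin{theorem}\label{upper}
For every sequence of priors satisfying (\ref{W}) and all $\alpha,\beta>0$,
\begin{equation}
\ANN(\beta)\le\sup_{b\ge0}\big[\ASK(b)+C_+(b)\big]+o(1).
\end{equation}
\end{theorem}

\begin{remark}
Neither pressure is assumed to converge, and the prior need not have any symmetry or product structure. The use of ultrametricity leaves the term $o(1)$ without a rate.
\end{remark}

\subsection{The range of the critical line}

Define the SK critical point of the sequence of priors by
$$
b_*=\sup\{b\ge0:\ \ASK(b)\to b^2/4\}.
$$
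It is finite by (\ref{apriori}). By monotonicity and equicontinuity, the convergence holds exactly on $[0,b_*]$. Let $\beta<1$ and $\gamma=\beta/(1-\beta)$. We call the network \emph{annealed at} $\beta$ if $\ANN(\beta)$ tends to its Jensen bound $-\frac\alpha2\ln(1-\beta)=\alpha h(1)$. Note that $h'(1)=I(1+\gamma)$.

If $\alpha\gamma^2\le b_*^2$, take $b=\sqrt\alpha\gamma$ in Proposition \ref{lower}. Then $C_-(b)=\alpha h(1)-b^2/4$, so the network is annealed.

Suppose instead that $b_*^2<4\alpha h'(1)$, and choose $b_1>b_*$ with $b_1^2<4\alpha h'(1)$. There are $m_1<1$ and $\delta>0$ such that
$$
\alpha h(m_1)+\frac{b_1^2}4(1-m_1)\le\alpha h(1)-\delta,
$$
and such that $\ASK(b_1)\le b_1^2/4-\delta$ for infinitely many $N$. Bound $C_+(b)$ by taking $m=m_1$ when $b\le b_1$ and $m=1$ when $b\ge b_1$. Since $b^2/4-\ASK(b)$ is nonnegative and nondecreasing, we get $\ASK(b)+C_+(b)\le\alpha h(1)-\delta$ for all $b$ and for these $N$. By Theorem \ref{upper}, the network is not annealed. We summarize the two cases.

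\begin{theorem}\label{line}
Assume (\ref{W}), and let $0<\beta<1$ and $\gamma=\beta/(1-\beta)$. The network is annealed at $\beta$ if $\alpha\gamma^2\le b_*^2$. It can be annealed at $\beta$ only if
\begin{equation}\label{nec}
2\alpha\big(\gamma-\ln(1+\gamma)\big)\le b_*^2 .
\end{equation}
\end{theorem}

\begin{remark}
For $b_*=1$ the sufficient condition is the condition $\beta\le1/(1+\sqrt\alpha)$ of \cite{BGGT}. At $\alpha=1$ the theorem then places the critical $\beta$ between $0.5$ and about $0.576$. As $\alpha\to0$, the two ends of the range of the critical temperature are $1+\sqrt\alpha$ and $1+(2+o(1))\alpha$. The theorem depends only on the ratio $b_*^2/\alpha$, which does not change when $N$ is multiplied by a constant.
\end{remark}

\subsection{The range of the ground state energy}

Let $S_N$ be nonempty closed subsets of the unit sphere, with $n=O(N)$ or $\ln|S_N|=O(N)$. Put
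$$
\kappa_N=\frac1N\E\max_{S_N}H(x),\qquad r_N=\frac1p\E\max_{S_N}|\xi x|^2\ge1 .
$$
Both sequences are bounded, so we may pass to a subsequence along which $\kappa_N\to\kappa$ and $r_N\to r$.

On unit vectors, the field $y\cdot\xi x$ has larger increments than $(x\cdot Jx+y\cdot J'y)/\sqrt2$. This is again the square of \cite{BGGT}. The expected maximum of $y\cdot J'y/\sqrt2$ is $(1+o(1))\sqrt p$, so the Sudakov-Fernique inequality gives $\sqrt{\alpha r}\ge\sqrt\alpha+\kappa$.

For the converse, let $\rho_N$ be uniform on an $\eps$-net of $S_N$ with at most $(3/\eps)^n$ points, or on $S_N$ itself if $\ln|S_N|=O(N)$. Keeping only the largest term of the partition function, we have
$$
\ANN(\beta)\ge\frac\beta2(\alpha r-C\eps)-C_\eps-o(1),
$$
with constants independent of $\beta$. Take $\beta>1$ and $\theta\in(0,1)$. In Theorem \ref{upper}, use $\ASK(b)\le b\kappa_N$ and $m=\theta/\beta$:
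$$
\ANN(\beta)\le\frac{\kappa^2}m+\alpha h(m)+o(1)=\frac\beta\theta\Big[\kappa^2-\frac\alpha2\ln(1-\theta)\Big]+o(1).
$$
Letting $N\to\infty$, then $\beta\to\infty$, then $\eps\to0$, we find $\frac\alpha2[\theta r+\ln(1-\theta)]\le\kappa^2$. The supremum of the left side over $\theta$ is $\alpha I(r)$. This proves

\begin{theorem}\label{ground}
If $n=O(N)$ or $\ln|S_N|=O(N)$, then
\begin{equation}\label{gs}
\frac\alpha2(r_N-1-\ln r_N)-o(1)\le\kappa_N^2\le\alpha(\sqrt{r_N}-1)^2+o(1).
\end{equation}
\end{theorem}

\begin{remark}
For a finite set, the union bound gives $pI(r_N)\le\ln|S_N|+o(N)$, and it also gives $N\kappa_N^2\le\ln|S_N|$. The first inequality in (\ref{gs}) therefore strengthens the union bound. To leading order, a Gaussian matrix stretches $S_N$ no more than it would stretch $\exp(N\kappa_N^2)$ orthogonal vectors.
\end{remark}

\section{Networks that attain the bounds}

\subsection{Spherical neurons}\label{sec:sph}

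Let $\rho_N$ be uniform on the unit sphere of $\R^N$. Then $\ASK\to A_{sph}$ and $b_*=1$. The limit of $\ANN$ follows from the rank one spherical integral \cite[Theorem 6]{GM} and the Marchenko-Pastur law. It is annealed up to $\beta=1/(1+\sqrt\alpha)$. Beyond that point its derivative is $\frac12(1+\sqrt\alpha)^2-\frac1{2\beta}$, which for $\beta<1$ is strictly smaller than the annealed derivative.

For $\beta\ge1/(1+\sqrt\alpha)$, take $b=(1+\sqrt\alpha)\beta$ in Section \ref{sec:lower}. Then $q=1-1/b$ and
$$
A_{sph}(b)+C_-(b)=\frac{1+\sqrt\alpha}2(b-1)-\frac12\ln b-\frac\alpha2\ln\frac{\sqrt\alpha}{1+\sqrt\alpha}.
$$
This expression has the annealed value at $b=1$, and its derivative in $\beta$ is the one just stated. So Proposition \ref{lower} is an equality for spherical neurons at all $\alpha,\beta$. The second inequality of (\ref{gs}) is an equality as well, since $\kappa_N\to1$ and $r_N\to(1+1/\sqrt\alpha)^2$.

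\subsection{Weighted random codes}

Call a function $A:[0,\infty)\to\R$ \emph{admissible} if it is convex, nondecreasing and Lipschitz, if $A(0)=0$, and if $b^2/4-A(b)$ is nondecreasing. Under (\ref{W}), every limit of SK pressures is admissible. Given an admissible $A$ and a load $\alpha$, we construct priors with SK pressure $A$ that attain the upper bound.

Let $\bar\kappa=\sup A'$, where $A'$ is the right derivative. If $\bar\kappa=0$, a point mass will do, so assume $\bar\kappa>0$. For $\kappa\ge0$, let $r(\kappa)\ge1$ solve $\alpha I(r)=\kappa^2$, and let
$$
A^*(\kappa)=\sup_{b\ge0}[b\kappa-A(b)].
$$
Then $A^*(0)=0$, $A^*$ is finite on $[0,\bar\kappa)$, and
\begin{equation}\label{shift}
A^*(\kappa)-\kappa^2=\sup_{b\ge0}\Big[\frac{b^2}4-A(b)-\frac{(b-2\kappa)^2}4\Big].
\end{equation}
Shifting $b$ in this formula shows that $A^*(\kappa)-\kappa^2$ is nondecreasing.

\medskip\noindent\emph{The points.}
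Choose an integer $K$ with $2\bar\kappa<\sqrt K$ and $r(\bar\kappa)<1+\sqrt{K/\alpha}$. Let $\pi$ be the uniform measure on $\{\pm n^{-1/2}\}^n$, with $n=KN$. For this prior the SK model is annealed for $b<\sqrt K$ \cite{ALR}. By Theorem \ref{line}, the network is annealed for $\gamma<\sqrt{K/\alpha}$.

In both cases the random pressure converges in probability. Indeed $X=N^{-1}\ln(Z/\E Z)$ satisfies $\E X\to0$, and $\E X_+\le1/N$ by Markov's inequality. The two limits are smooth and strictly convex in the inverse temperature. The tilting argument of the G\"artner-Ellis theorem therefore gives, for $0<\kappa'<\bar\kappa$ and with probability tending to one,
$$
\pi\big(H\ge N\kappa'\big)\ge e^{-N\kappa'^2-o(N)},\qquad
\pi\big(|\xi x|^2\ge p\,r(\kappa')\big)\ge e^{-N\kappa'^2-o(N)}.
$$

Sample $x_1,x_2,\dots$ independently from $\pi$, and put $\kappa_{(i)}=\sqrt{N^{-1}\ln i}$. For $0<\kappa'<\kappa<\bar\kappa$, it follows that with probability tending to one
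\begin{equation}\label{code}
\max_{i:\,\kappa_{(i)}\le\kappa}H(x_i)\ge N\kappa',\qquad
\max_{i:\,\kappa_{(i)}\le\kappa}|\xi x_i|^2\ge p\,r(\kappa').
\end{equation}
Enumerate the rational pairs $(\kappa',\kappa)$ and add their failure probabilities with weights $2^{-l}$. By Fubini's theorem we can fix deterministic points, for each $N$, so that (\ref{code}) holds for every rational pair with probability tending to one over $J$ and $\xi$.

\medskip\noindent\emph{The prior.}
We define
\begin{equation}
\rho_N=\frac1{W_N}\sum_{i:\,\kappa_{(i)}<\bar\kappa}e^{-NA^*(\kappa_{(i)})}\,\delta_{x_i},
\end{equation}
where $W_N$ is the normalization. The first weight is $1$ and the $i$-th is at most $1/i$. Hence $1\le W_N\le1+N\bar\kappa^2$, and $W_N$ does not affect the pressures.

Keep only the best point in (\ref{code}), and let $\kappa',\kappa$ increase to a given value. We obtain, for $0\le\kappa\le\bar\kappa$,
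\begin{equation}\label{codelow}
\liminf_N\ASK(b)\ge b\kappa-A^*(\kappa),\qquad
\liminf_N\ANN(\beta)\ge\frac{\alpha\beta}2r(\kappa)-A^*(\kappa).
\end{equation}
The passage to expectations is justified because the two log-partition functions are at least $bH(x_1)-\ln W_N$ and $0$, respectively. For $\kappa=0$ the bounds are Jensen's inequality.

\medskip\noindent\emph{Its SK pressure.}
The choice $\kappa=A'(b)$ in (\ref{codelow}) gives $\liminf\ASK(b)\ge A(b)$. For the reverse bound, split the indices into finitely many shells $\kappa\le\kappa_{(i)}<\kappa+\eps$. By Gaussian concentration, the pressure is the largest of the contributions of the shells, up to $o(1)$.

For $0<m\le1$ we have $(\sum_ie^{bH(x_i)})^m\le\sum_ie^{mbH(x_i)}$. By Jensen's inequality, a shell thus contributes at most
$$
-A^*(\kappa)+\frac{(\kappa+\eps)^2}m+\frac{b^2m}4 .
$$
If $2(\kappa+\eps)\le b$, take $m=2(\kappa+\eps)/b$. The result is at most $A(b)+b\eps$. Otherwise take $m=1$. Evaluating (\ref{shift}) at $\max(b,2\kappa)$ gives $A^*(\kappa)-\kappa^2\ge b^2/4-A(b)-\eps^2$, so the result is at most $A(b)+2\bar\kappa\eps+2\eps^2$. Hence $\ASK\to A$, and by convexity the convergence is locally uniform.

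\medskip\noindent\emph{Its Hopfield pressure.}
Let $V=\sup_{0\le\kappa\le\bar\kappa}[\frac{\alpha\beta}2r(\kappa)-A^*(\kappa)]$. By (\ref{codelow}) and Theorem \ref{upper}, all limit points of $\ANN(\beta)$ lie between $V$ and $\sup_b[A(b)+C_+(b)]$. It remains to prove that $A(b)+C_+(b)\le V$ for each $b$.

Put $\kappa=A'(b)$, so that $A(b)=b\kappa-A^*(\kappa)$. If $\kappa=0$, then $A(b)=0$ and $C_+(b)\le\alpha\beta/2\le V$. If $\kappa>0$, let
$$
m=\min\Big(1,\frac{1-1/r(\kappa)}\beta\Big),
$$
and define $\kappa_0\le\kappa$ by $r(\kappa_0)=1/(1-\beta m)$. Direct substitution gives $\alpha h(m)=\frac{\alpha\beta}2r(\kappa_0)-\kappa_0^2/m$. Since $b\kappa-b^2m/4\le\kappa^2/m$,
$$
A(b)+C_+(b)\le\frac{\alpha\beta}2r(\kappa_0)-A^*(\kappa)+\frac{\kappa^2-\kappa_0^2}m .
$$
Either $\kappa_0=\kappa$ or $m=1$. As $A^*(\kappa)-\kappa^2$ is nondecreasing, in both cases the right side is at most $\frac{\alpha\beta}2r(\kappa_0)-A^*(\kappa_0)\le V$. This completes the proof of

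\begin{theorem}\label{twin}
Let $A$ be admissible and $\alpha>0$. There are an integer $K$ and priors on $\{\pm(KN)^{-1/2}\}^{KN}$ such that $\ASK(b)\to A(b)$ for all $b\ge0$ and, for all $\beta>0$,
\begin{equation}\label{twinformula}
\lim_{N\to\infty}\ANN(\beta)=\sup_{b\ge0}\big[A(b)+C_+(b)\big]=\sup_{0\le\kappa\le\bar\kappa}\Big[\frac{\alpha\beta}2r(\kappa)-A^*(\kappa)\Big].
\end{equation}
\end{theorem}

\begin{remark}
These networks are annealed whenever (\ref{nec}) holds. Indeed $A^*(\kappa)=\kappa^2$ for $\kappa\le b_*/2$, and the choice $r(\kappa)=1+\gamma$ in (\ref{twinformula}) gives $\alpha h(1)$. Also, by (\ref{code}) and the union bound, the sets $\{x_i:\kappa_{(i)}\le\kappa\}$ with $0<\kappa<\bar\kappa$ attain the first inequality of (\ref{gs}). So both ends of Theorems \ref{line} and \ref{ground} are sharp.
\end{remark}

\begin{remark}
Take $A=A_{sph}$ and compare with Section \ref{sec:sph}. We get two sequences of priors with the same SK pressure at every temperature. One attains the lower bound, the other attains the upper bound, and their critical points differ. Hence no formula can express the Hopfield pressure of a general prior through its SK pressure.

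We may also take for $A$ the limiting Ising SK pressure \cite{GT}, for which $b_*=1$ \cite{ALR,Toninelli}. The resulting network remains annealed strictly beyond $\beta=1/(1+\sqrt\alpha)$.
\end{remark}

\subsection{Independent neurons with many states}

The neurons of the previous construction are strongly dependent. We show that independent Potts neurons also reach the ends given by (\ref{nec}) and by the first inequality of (\ref{gs}), when the number of states diverges. The mechanism is the all-or-nothing transition known for sparse spikes \cite{BM}, and we use a standard planting argument.

Take $k$ neurons with $d$ states each, where $d\to\infty$ arbitrarily slowly and $k\ln d/N\to a>0$. The prior is uniform on the vectors $x=k^{-1/2}(\mathbf e_{s_1},\dots,\mathbf e_{s_k})$, where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis of $\R^d$. Define $r=1+\gamma=1/(1-\beta)>1$ by $\alpha I(r)=a$. Let $Z$ be the partition function of the network at this $\beta$, and let $\hat Z=Z/\E Z$.

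Under the measure $\hat{\mathbb P}=\hat Z\cdot\mathbb P$, a configuration $x_0$ is drawn from the prior, and the patterns are then independent Gaussians with covariance $\mathrm{Id}+\gamma x_0x_0^T$. For a set $B$ of $qk$ neurons, let $v_B$ be the image under $\xi$ of the restriction of $x_0$ to $B$. Its entries are independent, with variance $q(1+\gamma q)$. There are only $2^k=e^{o(N)}$ sets $B$. So, with probability tending to one, $|v_B|^2\le(1+\eps)pq(1+\gamma q)$ for all of them.

Condition on $x_0$ and on the columns of $\xi$ in its support, and assume these bounds. If $x$ agrees with $x_0$ exactly on $B$, then $\xi x$ is distributed as $v_B+\sqrt{1-q}\,g$. The conditional mean of $(1-\beta)^{p/2}e^{\beta|\xi x|^2/2}$ is therefore
$$
(1+\gamma q)^{-p/2}\exp\frac{\gamma|v_B|^2}{2(1+\gamma q)}\le e^{pI(1+\gamma q)+p\gamma\eps/2}\le e^{pqI(r)+p\gamma\eps/2},
$$
by convexity of $I$. These configurations have total prior mass at most $d^{-qk}=e^{-pqI(r)+o(N)}$. Summing over $B$ and applying Markov's inequality, we find that $\hat{\mathbb P}(\hat Z\le e^{N\eps})\to1$ for every $\eps>0$.

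Under $\hat{\mathbb P}$ we also have $|\xi x_0|^2/p\to r$ in probability. Returning to $\mathbb P$, we get for large $N$
$$
\mathbb P\Big(\max_x|\xi x|^2\ge p(r-\eps)\Big)\ge\tfrac12e^{-N\eps}.
$$
The function $\max_x|\xi x|$ is $1$-Lipschitz in $\xi$ and $\eps$ is arbitrary, so Gaussian concentration yields $\liminf r_N\ge r$. The union bound gives $\limsup\kappa_N^2\le a$. By (\ref{gs}), $r_N\to r$ and $\kappa_N^2\to a$.

The largest term of $Z$ now gives $\ANN(\beta)\ge\alpha\beta r/2-a-o(1)=\alpha h(1)-o(1)$. So the network is annealed at $\beta$, and $b_*^2\ge4a$ by (\ref{nec}). Conversely, the slope of $\ASK$ is at most $\kappa_N$, so $b_*/2\le\sqrt a$. We have obtained

\begin{proposition}
For independent Potts neurons with $d\to\infty$ and $k\ln d/N\to a>0$, we have $b_*^2=4a$, $\kappa_N^2\to a$ and $\alpha I(r_N)\to a$. The network is annealed at the value of $\beta$ for which (\ref{nec}) is an equality.
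\end{proposition}

\section{Conclusions and outlook}

For Gaussian patterns and priors satisfying (\ref{W}), the SK pressure confines the pressure of the network between two explicit expressions. They differ only in the overlap distribution used to evaluate one pattern. The replica symmetric distribution gives the bound of \cite{BGGT}, and the distribution of the random energy model gives the converse. Both bounds are attained, even by priors with the same SK pressure. The decomposition of \cite{BGGT} therefore cannot be completed to an identity valid for all neurons, and Theorems \ref{line} and \ref{ground} give its largest possible error on the critical line and on the ground state.

Two questions remain. We have shown that the upper bound is optimal for every admissible SK pressure, but we have shown this for the lower bound only in the spherical case. We do not know the smallest Hopfield pressure compatible with a general $A$, for instance with the Ising one. It would also be useful to have a proof of Theorem \ref{upper} with an explicit error term.

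\section*{Appendix.\\The Ghirlanda-Guerra identities along the interpolation}

We follow the usual perturbation argument \cite[Section 3.2]{book}, to check that it is uniform in the prior. Let $t\le T$. Fix $j\le N$ and all coordinates of $u$ other than $u_j$, and put $\tau=2^{-j}N^{2/5}$. Let $\theta(v)$ be the logarithm of the integral in (\ref{F}) at $u_j=v\in[0,3]$, and let $\bar\theta=\E\theta$. Both functions are convex.

Changing one pattern changes $\theta$ by at most $L$, and the Gaussian part of the exponent has variance $O(N)$. The Efron-Stein and Gaussian Poincar\'e inequalities give $\mathrm{Var}\,\theta(v)\le CN$, with $C=C(\alpha,L,T)$.

We have $\theta'=\tau\omega(g_j)$, and integration by parts gives $\bar\theta'(v)=\tau^2v(1-\langle q_{12}^j\rangle)\in[0,6\tau^2]$. Hence the thermal fluctuations satisfy
$$
\int_1^2\big\langle(g_j-\omega(g_j))^2\big\rangle\,dv=\frac{\bar\theta'(2)-\bar\theta'(1)}{\tau^2}\le6 .
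$$
For $0<y\le1$, convexity gives
$$
|\theta'(v)-\bar\theta'(v)|\le\bar\theta'(v+y)-\bar\theta'(v-y)+\frac1y\sum_{w\in\{v-y,\,v,\,v+y\}}|\theta(w)-\bar\theta(w)|.
$$
We integrate over $v\in[1,2]$ and combine the two estimates:
$$
\frac1\tau\int_1^2\big\langle|g_j-\langle g_j\rangle|\big\rangle\,dv\le\frac{\sqrt6}\tau+12y+\frac{3\sqrt{CN}}{y\tau^2}.
$$
With $y=N^{-1/10}$, the right side tends to zero for each fixed $j$.

Another integration by parts shows that (\ref{GG}) equals $|\langle fg_j(x^1)\rangle-\langle f\rangle\langle g_j\rangle|/(\tau u_j)$. As $|f|\le1$ and $u_j\ge1$, its average over $u$ tends to zero. Dominated convergence in the sum defining $\mathcal D$ then gives

\begin{propA}
For fixed $L$ and $T$, we have $\E_u\mathcal D(\omega_{k,t,u})\to0$ as $N\to\infty$, uniformly in $0\le k\le p$, in $0\le t\le T$ and in the prior.
\end{propA}

\end{document}
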